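# Horizon-Free Equilibria in Markov α-Potential Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an $N$-player Markov $\alpha$-potential game, the gain from a unilateral change of policy agrees with the change of a common function up to an error $\alpha$. We prove that this error can always be localized. There is a potential whose error, seen from any initial state, is at most $3N\alpha$ times the probability of reaching a state where the policy was changed. We deduce that every such game, with state set $S$, has a deterministic stationary policy that is a $3eN\alpha(1+\ln|S|)$-Nash equilibrium from all initial states at once. The bound does not involve the discount factor. It also holds for undiscounted games with long-run average payoffs and arbitrary chain structure. A truncated best-response algorithm, which knows neither $\alpha$ nor a potential, approaches this accuracy at rate $O(1/T)$. The factor $N$ is necessary, so the bound is optimal up to the logarithm. We also show that potentials generated by a stage reward cannot give a horizon-free bound, and we obtain a criterion for weak acyclicity in terms of $\alpha$.

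## 1 Introduction

Markov games model self-interested agents who share a dynamic environment, as in routing, energy markets and robotics. These systems run for a long time and do not start from a prescribed state. The natural solution is therefore a stationary policy that is an approximate Nash equilibrium (NE) from every initial state. In general discounted games such a policy is PPAD-hard to compute [6]. Without discounting it may not exist [3].

Guo, Li, Maheshwari, Sastry and Wu [9] proposed to measure the difficulty of a Markov game by one number. Their parameter $\alpha$ is the smallest uniform error with which a common function tracks all unilateral gains. The case $\alpha=0$ is that of Markov potential games [13]. In a static game, maximizing the common function gives a pure $\alpha$-NE. The basic question about the framework is how much of this guarantee survives in a dynamic game.

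The available answers degrade with the horizon or with the number of states.

- Proposition 3.1 of [9] requires one policy that nearly maximizes the potential for all initial states simultaneously. It does not assert that such a policy exists.
- The Nash-regret bounds in Theorems 6.1 and 6.2 of [9] concern one initial distribution. They have error floors of order $\alpha^{1/2}$ or $\alpha^{1/4}$, multiplied by powers of the effective horizon $1/(1-\gamma)$ and by a coefficient depending on that distribution.
- Maximizing the sum of the potential over initial states avoids the horizon, but yields only an $|S|\alpha$-NE (Remark 4.1).

In this paper, we remove the horizon while keeping the dependence on $|S|$ logarithmic. The main tool is a *localization theorem* (Theorem 3.1). The definition of $\alpha$ charges the full error at every initial state, including states from which the deviation is never encountered. We show that the potential can be chosen so that the charge is proportional to the probability of encountering the deviation. No assumption on the transitions is needed.

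Any deterministic maximizer of the uniform average of this potential is a $3eN\alpha(1+\ln|S|)$-stationary NE (Theorem 4.1). More precisely, each player's incentive to deviate has an exponential tail over initial states, at a scale $O(N\alpha)$ that depends on nothing else. The same proof covers long-run average payoffs in multichain games.

Three examples show the limits of what can be proved. Accuracy of order $N\alpha$ is unavoidable for deterministic policies at every discount factor (Proposition 5.1). Without discounting it is unavoidable for all stationary policies (Proposition 5.2). The relaxation in [9, Section 5], which uses potentials generated by a stage reward, can overestimate $\alpha$ by a factor of order $N/(1-\gamma)$ even with two states (Proposition 5.3).

Finally, we give a *truncated best-response algorithm* that attains the horizon-free accuracy by solving single-agent problems only (Theorem 6.1). We also prove a finite improvement property (Theorem 6.2).

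### 1.1 Additional Related Works

Potential games and the finite improvement property are due to Monderer and Shapley [15]. Static near-potential games were studied in [4]. Deterministic equilibria of exact Markov potential games were obtained in [13], and policy gradient methods for the exact average-reward case were analyzed in [5]. The $\alpha$-potential framework was extended to general dynamic games in [10].

Etesami [7, 8] gives decentralized bandit algorithms for discounted Markov $\alpha$-potential games, with guarantees that have no distribution-mismatch coefficient. These results measure the Nash gap from a given initial distribution, and the online results assume that all states are visited regularly. Our algorithm is model-based, so the two lines of work are complementary. Lemma 6 of [8] builds, from an $\alpha$-potential, a stage reward whose advantages approximate those of the players. Proposition 5.3 shows that a stage reward cannot reproduce the players' gains with a horizon-free error.

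The near-potential functions of Maheshwari, Wu and Sastry [14] also have an error that shrinks with the deviation. There, proportionality to the Euclidean size of the deviation is part of the definition and comes with its own parameter. Our localized bound is derived from $\alpha$ alone.

The relation between $\alpha$-potential games and the weakly acyclic games of [1] was raised as an open direction in [9]. Corollary 6.1 gives one such relation.

We borrow three classical devices. The passage from an inequality along paths to a potential follows Rockafellar's construction for cyclically monotone maps [17]. The iteration over level sets is modeled on the John–Nirenberg inequality [11]. The choice of level in Algorithm 1 is a region-growing argument as in [12].

### 1.2 Notations

We write $[N]=\{1,\dots,N\}$, and $\mathcal P(X)$ for the distributions on a finite set $X$. Functions on $S$ are treated as vectors, and inequalities between them hold pointwise. The indicator of a state $s$ is $\mathbf 1_s$, and $\mathbf 1$ is the constant function one. For $\nu\in\mathcal P(S)$, let $\langle\nu,f\rangle=\sum_s\nu(s)f(s)$.

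## 2 Markov games

A Markov game has players $[N]$, a finite state set $S$, finite action sets $A_i$ with product $A$, payoffs $u_i:S\times A\to\mathbb R$, a transition kernel $P$, and a parameter $\gamma\in(0,1]$. A stationary policy of player $i$ is a map $\pi_i:S\to\mathcal P(A_i)$. Let $\Pi$ be the set of stationary joint policies, and $\Pi^{\rm det}$ the finite subset of deterministic ones. Let $P^\pi$ be the state transition matrix under $\pi$. The utility of player $i$ is

$$
V_i(s,\pi)=\begin{cases}\mathbb E_s^\pi\sum_{k\ge0}\gamma^ku_i(s^k,a^k),&\gamma<1,\\[3pt] \lim_{K\to\infty}\frac1K\,\mathbb E_s^\pi\sum_{k<K}u_i(s^k,a^k),&\gamma=1.\end{cases}
$$

No ergodicity is assumed, so $V_i$ may depend on $s$ when $\gamma=1$. We write $V_i(\pi)$ for the vector $V_i(\cdot,\pi)$.

We use one standard fact [16, Chapters 6 and 9]. Under either criterion, a finite Markov decision process (MDP) has a deterministic stationary policy that is optimal from all states simultaneously, among all history-dependent strategies. Such a policy can be computed by linear programming.

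**Definition 2.1** *(Gap and $\epsilon$-stationary NE).* The gap of player $i$ is
$$
G_i(s,\pi)=\max_{\pi_i'}V_i(s,\pi_i',\pi_{-i})-V_i(s,\pi).
$$
A policy $\pi$ is an *$\epsilon$-stationary NE* if $G_i(s,\pi)\le\epsilon$ for all $i$ and $s$.

For $\gamma<1$ this is equivalent to Definition 2.1 of [9].

For $U\subseteq S$, let $\tau_U=\inf\{k\ge0:s^k\in U\}$, and define
$$
H_U^\pi f(s)=\mathbb E_s^\pi\big[\gamma^{\tau_U}f(s^{\tau_U});\ \tau_U<\infty\big],\qquad h_U^\pi=H_U^\pi\mathbf 1 .
$$
The operator $H_U^\pi$ is linear and order-preserving. The number $h_U^\pi(s)\in[0,1]$ is the discounted probability of reaching $U$ from $s$.

**Lemma 2.1** (Hitting identities). *Let $\pi,\pi'\in\Pi$ and $U\subseteq W\subseteq S$.*

1. *$H_U^\pi$ depends only on the restriction of $\pi$ to $S\setminus U$, and $H_U^\pi f=f$ on $U$.*
2. *$H_W^\pi H_U^\pi=H_U^\pi$ and $h_U^\pi\le h_W^\pi$.*
3. *Playing $\pi$ before time $\tau_U$, and $\pi'$ from that time on, gives player $i$ the utility $V_i(\pi)+H_U^\pi\big(V_i(\pi')-V_i(\pi)\big)$.*
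4. *If $\pi=\pi'$ outside $U$, then $V_i(\pi')-V_i(\pi)$ is fixed by $H_U^\pi$.*

The proof is in Appendix A.

## 3 Localized potential functions

In this section, we show that the error of a potential can be confined to the initial states that see the deviation. We first fix terminology.

**Definition 3.1** *(Move).* A *move* of player $i$ is a pair $\pi\to\pi'$ in $\Pi$ with $\pi'_{-i}=\pi_{-i}$. Its *gain*, *support* and *reach* are
$$
\Gamma=V_i(\pi')-V_i(\pi),\qquad U=\{s:\pi_i'(s)\ne\pi_i(s)\},\qquad h=h_U^\pi=h_U^{\pi'}.
$$
A *path* is a finite sequence of consecutive moves, made by any players.

**Definition 3.2** *(The parameter $\alpha$ [9]).* The *error* of a function $\Phi:S\times\Pi\to\mathbb R$ is the supremum of $\|\Phi(\pi')-\Phi(\pi)-\Gamma\|_\infty$ over all moves. The game is a *Markov $\alpha$-potential game*, where $\alpha$ is the infimum of the error over all $\Phi$.

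In [9] the infimum runs over a class of bounded equicontinuous functions. That restriction can only increase $\alpha$, so our upper bounds hold for their parameter too. The potentials in our discounted examples are polynomials in the policy and satisfy their norm bound.

**Theorem 3.1** (Localization). *Every Markov $\alpha$-potential game with $\gamma\in(0,1]$ admits a function $\Psi:S\times\Pi\to\mathbb R$ with the following property. For every move $\pi\to\pi'$, with gain $\Gamma$ and reach $h$, and every $s\in S$,*
$$
\big|\Psi(s,\pi')-\Psi(s,\pi)-\Gamma(s)\big|\le3N\alpha\,h(s).\tag{1}
$$

We call such a function a *localized potential*.

To prove the theorem, we compare a long path with a short one that has the same endpoints. Let $\sigma$ be an ordering of the players. The *sweep* from $\pi$ to $\pi'$ is the path of $N$ moves in which the players switch from $\pi_i$ to $\pi_i'$ in the order $\sigma$. Let $\Lambda_\sigma(\pi,\pi')\in\mathbb R^S$ be the sum of its gains.

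If $\Phi$ has error $\alpha'$, then $\Lambda_\sigma(\pi,\pi')$ is within $N\alpha'$ of $\Phi(\pi')-\Phi(\pi)$. Apply this to three sweeps and let $\alpha'$ tend to $\alpha$. For all orderings $\rho,\sigma$ we obtain
$$
\Lambda_\rho(\pi,\pi')+\Lambda_\sigma(\pi',\pi'')\le\Lambda_\sigma(\pi,\pi'')+3N\alpha\mathbf 1.\tag{2}
$$

**Lemma 3.1** (Path inequality). *Let $\pi^0\to\dots\to\pi^T$ be a path whose $m$-th move has gain $\Gamma_m$ and reach $h_m$. For every ordering $\sigma$,*
$$
\sum_{m=1}^T\big(\Gamma_m-3N\alpha\,h_m\big)\le\Lambda_\sigma(\pi^0,\pi^T).\tag{3}
$$

*Proof.* We use induction on $T$, for all paths and orderings at once. Both sides vanish when $T=0$. Let $T\ge1$, let $U_m$ be the support of the $m$-th move, and put
$$
W=\bigcup_{m=1}^TU_m,\qquad Z=\Lambda_\sigma(\pi^0,\pi^T)-\sum_{m=1}^T(\Gamma_m-3N\alpha h_m).
$$

*Step 1: reduction to $W$.* All policies on the path and on the sweep agree outside $W$. By Lemma 2.1(1), they define the same operator $H_W$. By Lemma 2.1(4), this operator fixes every gain on the path and on the sweep. By Lemma 2.1(2), it fixes every $h_m$. Hence $Z=H_WZ$. Since $H_WZ$ is a nonnegative combination of the values of $Z$ on $W$, it suffices to prove $Z(s)\ge0$ for $s\in W$.

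*Step 2: cutting the path at a move that changes $s$.* Fix $s\in W$ and choose $m$ with $s\in U_m$. Then $h_m(s)=1$. Let $i$ be the player making this move, and let $\rho$ be an ordering with $i$ last. The $\rho$-sweeps from $\pi^0$ to $\pi^{m-1}$ and from $\pi^0$ to $\pi^m$ share their first $N-1$ moves. Therefore
$$
\Lambda_\rho(\pi^0,\pi^{m-1})+\Gamma_m=\Lambda_\rho(\pi^0,\pi^m).
$$
Apply the induction hypothesis to the first $m-1$ moves with the ordering $\rho$, and to the last $T-m$ moves with the ordering $\sigma$. This gives
$$
\sum_{k=1}^T(\Gamma_k-3N\alpha h_k)(s)\le\Lambda_\rho(\pi^0,\pi^m)(s)-3N\alpha+\Lambda_\sigma(\pi^m,\pi^T)(s).
$$
By (2), the right side is at most $\Lambda_\sigma(\pi^0,\pi^T)(s)$. Thus $Z(s)\ge0$. ∎

#### Proof of Theorem 3.1

Fix $\pi^\circ\in\Pi$. Define $\Psi(s,\pi)$ as the supremum of $\sum_m(\Gamma_m-3N\alpha h_m)(s)$ over all paths from $\pi^\circ$ to $\pi$. Such paths exist, and the supremum is finite by Lemma 3.1.

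Appending a move $\pi\to\pi'$ to a path shows that
$$
\Psi(\pi')\ge\Psi(\pi)+\Gamma-3N\alpha h.
$$
The reverse move has gain $-\Gamma$ and the same reach, so
$$
\Psi(\pi)\ge\Psi(\pi')-\Gamma-3N\alpha h.
$$
These two inequalities give (1). ∎

## 4 Horizon-free equilibria

We now maximize a scalar average of the localized potential. A maximizer over $\Pi^{\rm det}$ always exists because this set is finite.

**Theorem 4.1.** *Consider a Markov $\alpha$-potential game with $\gamma\in(0,1]$, a localized potential $\Psi$, and a distribution $\nu\in\mathcal P(S)$ with full support. Let $\pi^*$ maximize $\langle\nu,\Psi(\pi)\rangle$ over $\Pi^{\rm det}$. Then the following hold for every player $i$.*

1. *For every integer $k\ge0$,*
$$
\nu\{s:G_i(s,\pi^*)>3eN\alpha k\}\le e^{-k}.
$$
2. *For every state $s$, we have $G_i(s,\pi^*)\le3eN\alpha\big(1+\ln(1/\nu(s))\big)$.*
3. *Switching to another action at a single state $s$ raises $V_i(s,\cdot)$ by at most $3N\alpha$.*

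*In particular, for uniform $\nu$, the policy $\pi^*$ is a deterministic $\epsilon$-stationary NE with*
$$
\epsilon=3N\alpha\,\min\Big\{e\,(1+\ln|S|),\ \frac1{1-\gamma}\Big\},\tag{4}
$$
*where the second entry is infinite if $\gamma=1$.*

A full best response may change the policy everywhere while helping only a few initial states. Its reach is then large compared with its gain. We therefore restrict the response to the states where the gap is large.

For $\pi\in\Pi^{\rm det}$, a player $i$ and $U\subseteq S$, consider the MDP in which the other players follow $\pi_{-i}$ and player $i$ must follow $\pi_i$ outside $U$. Let $\mathrm{BR}_i(\pi,U)\in\Pi^{\rm det}$ be the joint policy obtained from an optimal deterministic policy of this MDP. The move $\pi\to\mathrm{BR}_i(\pi,U)$ has support in $U$, so its reach is at most $h_U^\pi$.

**Lemma 4.1** (Truncated best response). *Let $\pi\in\Pi^{\rm det}$, $G=G_i(\cdot,\pi)$ and $0\le\theta\le\theta'$. Suppose that $G\le\theta$ outside $U$ and $G\ge\theta'$ on $W$. Then the gain $\Gamma$ of the move $\pi\to\mathrm{BR}_i(\pi,U)$ satisfies*
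$$
\Gamma\ge(\theta'-\theta)\,h_W^\pi .
$$

*Proof.* Let $\hat\pi=\mathrm{BR}_i(\pi,S)$, so that $G=V_i(\hat\pi)-V_i(\pi)$. Consider the strategy that plays $\hat\pi$ until the first visit to $S\setminus U$, and $\pi$ from then on. It is admissible in the restricted MDP. By Lemma 2.1(3), its utility is
$$
V_i(\hat\pi)-H^{\hat\pi}_{S\setminus U}G\ \ge\ V_i(\hat\pi)-\theta\mathbf 1 .
$$
Optimality of $\mathrm{BR}_i(\pi,U)$ gives $\Gamma\ge G-\theta\mathbf 1$. In particular, $\Gamma\ge\theta'-\theta$ on $W$.

Now consider the strategy that plays $\pi$ until the first visit to $W$, and $\mathrm{BR}_i(\pi,U)$ from then on. It is also admissible, and its utility is $V_i(\pi)+H_W^\pi\Gamma$. Optimality gives
$$
\Gamma\ge H_W^\pi\Gamma\ge(\theta'-\theta)h_W^\pi .\qquad∎
$$

#### Proof of Theorem 4.1

By (1) and the choice of $\pi^*$, every move from $\pi^*$ to a deterministic policy satisfies
$$
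\langle\nu,\Gamma\rangle\le3N\alpha\langle\nu,h\rangle.\tag{5}
$$
Fix $i$. For $\theta\ge0$, let
$$
U_\theta=\{s:G_i(s,\pi^*)>\theta\},\qquad q(\theta)=\langle\nu,h^{\pi^*}_{U_\theta}\rangle .
$$
Then $\nu(U_\theta)\le q(\theta)\le1$. Apply Lemma 4.1 with $U=U_\theta$ and $W=U_{\theta'}$, and then apply (5). We obtain
$$
(\theta'-\theta)\,q(\theta')\le3N\alpha\,q(\theta)\qquad(0\le\theta\le\theta').\tag{6}
$$

If $\alpha=0$, then $q(\theta')=0$ for every $\theta'>0$. Hence the gap vanishes and (1) and (2) of the theorem hold. If $\alpha>0$, put $b=3eN\alpha$. Inequality (6) gives $q(\theta+b)\le q(\theta)/e$. Thus $q(kb)\le e^{-k}$, which proves part 1.

For part 2, let $k$ be the least integer greater than $\ln(1/\nu(s))$. Then $\nu(s)>e^{-k}$, so $s\notin U_{kb}$. It follows that $G_i(s,\pi^*)\le kb\le b\,(1+\ln(1/\nu(s)))$.

For part 3, a move with support $\{s\}$ has $\Gamma=\Gamma(s)h$ by Lemma 2.1(4). Also $\langle\nu,h\rangle\ge\nu(s)>0$. Hence (5) gives $\Gamma(s)\le3N\alpha$.

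It remains to prove the second bound in (4). Let $\gamma<1$, and define the advantage
$$
\Delta_i^\pi(s,a_i)=u_i(s,a_i,\pi_{-i}(s))+\gamma\sum_{s'}P(s'\mid s,a_i,\pi_{-i}(s))V_i(s',\pi)-V_i(s,\pi).
$$
Subtracting Bellman equations shows that every move $\pi\to\pi'$ of player $i$ has gain
$$
\Gamma=(I-\gamma P^{\pi'})^{-1}\Delta_i^\pi(\cdot,\pi_i'(\cdot)).\tag{7}
$$
In particular, a switch at the single state $s$ to an action with positive advantage has $\Gamma(s)$ at least as large as that advantage. By part 3, all advantages at $\pi^*$ are at most $3N\alpha$. Applying (7) to a best response gives $G_i\le3N\alpha/(1-\gamma)$. ∎

**Remark 4.1.** Let $\Phi$ be an ordinary potential with error $\alpha$, and let $\pi$ maximize $\sum_s\Phi(s,\pi)$ over $\Pi^{\rm det}$. Comparing with a best response gives only $\sum_sG_i(s,\pi)\le|S|\alpha$. This allows one state to carry a gap of $|S|\alpha$. Localization supplies the factor $q(\theta)$ on the right of (6), and this turns the first-moment bound into an exponential tail.

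## 5 Examples and lower bounds

In this section, we present three games that limit possible improvements of Theorems 3.1 and 4.1. The constructions and proofs are in Appendix B.

### 5.1 Discounted games

The first example embeds a game in which every pair of players plays matching pennies. Games of this kind are used in the study of Lipschitz games [2].

**Proposition 5.1.** *Let $N\ge2$ and $\gamma,\delta\in(0,1)$. There is a Markov $\alpha$-potential game with $N+1$ states that has no deterministic $(N/2-\delta)\alpha$-stationary NE.*

Adding isolated states with zero payoffs changes neither $\alpha$ nor the gaps. Hence, whenever $|S|>N$, the worst-case ratio between the best deterministic accuracy and $\alpha$ lies between $N/2$ and $3eN(1+\ln|S|)$, for every $\gamma\in(0,1)$.

### 5.2 Undiscounted games

When $\gamma=1$, randomization does not remove the obstruction. The next example uses the discontinuity familiar from the Big Match [3]. Its tree structure is inspired by Thomassen's digraphs of large out-degree without even cycles [18].

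**Proposition 5.2.** *Let $N\ge2$ and $\delta\in(0,1)$. There is a Markov $\alpha$-potential game with $\gamma=1$ and two actions per player that has no $(N-\delta)\alpha$-stationary NE, deterministic or randomized.*

In both examples the profitable deviation changes a single state. The proof of part 3 of Theorem 4.1 therefore shows that the constant $3N$ in Theorem 3.1 cannot be lowered below $N$ for $\gamma=1$, or below $N/2$ for any $\gamma<1$.

### 5.3 Potentials generated by a stage reward

For $\gamma<1$ and $\phi:S\times A\to\mathbb R$, let $V_\phi$ be the discounted value of $\phi$. Let $\bar\alpha$ be the infimum over $\phi$ of the error of $V_\phi$. The semi-infinite linear program of [9, Section 5] has value at least $\bar\alpha$. Potentials of this form are convenient because they always have a maximizer common to all initial states.

**Proposition 5.3.** *Let $N\ge2$ and $\gamma\in(0,1)$. There is a Markov $\alpha$-potential game with two states and two actions per player for which*
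$$
\bar\alpha>\frac{N-1}{2(1-\gamma)}\,\alpha .
$$

Thus Theorem 4.1 cannot be obtained by bounding $\bar\alpha$ in terms of $\alpha$.

## 6 Approximation algorithms and convergence analysis

In this section, we make Theorem 4.1 constructive. The algorithms never evaluate a potential, and their analysis uses Lemma 3.1 directly. Let
$$
D=\max_{i,s}\ \sup_{\pi,\pi'}|V_i(s,\pi)-V_i(s,\pi')|.
$$
Every sweep satisfies $\Lambda_\sigma\le ND\mathbf 1$. Summing (3) over states shows that every path satisfies
$$
\sum_m\sum_s\big(\Gamma_m(s)-3N\alpha h_m(s)\big)\le N|S|D.\tag{8}
$$

### 6.1 Truncated best-response algorithm

In each iteration, the player with the largest gap re-optimizes on one level set of her gap. The level is chosen so that the next higher level set is almost as easy to reach.

> **Algorithm 1: Truncated Best Response**
>
> **Input:** $\pi^{(0)}\in\Pi^{\rm det}$ and a number of iterations $T$. Set $L=\max\{1,\lceil\ln|S|\rceil\}$.
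>
> For $t=0,\dots,T-1$:
>
> 1. Compute $\epsilon_t=\max_{i,s}G_i(s,\pi^{(t)})$ and a player $i$ attaining it. If $\epsilon_t=0$, return $\pi^{(t)}$.
> 2. For $j=0,\dots,L$, set $U_j=\{s:G_i(s,\pi^{(t)})\ge j\epsilon_t/L\}$ and $q_j=\sum_sh^{\pi^{(t)}}_{U_j}(s)$.
> 3. Choose $j\in\{0,\dots,L-1\}$ maximizing $q_{j+1}/q_j$.
> 4. Set $\pi^{(t+1)}=\mathrm{BR}_i(\pi^{(t)},U_j)$.
>
> **Output:** an iterate $\pi^{(t)}$, $t<T$, with the smallest $\epsilon_t$.

**Theorem 6.1.** *In every Markov $\alpha$-potential game with $\gamma\in(0,1]$, Algorithm 1 returns a deterministic $\epsilon$-stationary NE with*
$$
\epsilon\le eLN\Big(3\alpha+\frac{|S|D}{T}\Big).
$$

The discount factor enters only through the scale $D$ of the utilities. If the utilities are normalized to $[0,1]$, then the accuracy and the number of iterations are both free of $\gamma$.

One iteration solves $N+1$ single-agent MDPs and $L+1$ hitting problems. Since the iterates are deterministic, the MDP of player $i$ is read off from $|S||A_i|$ state and joint-action pairs. The work per iteration is therefore polynomial in $N$, $|S|$, $\max_i|A_i|$ and the bit length of the entries. The joint action space is never enumerated.

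#### Proof of Theorem 6.1

We may assume that the algorithm does not stop early and that $\epsilon=\min_{t<T}\epsilon_t$ exceeds $3eLN\alpha$.

Fix an iteration $t$. We have $U_0=S$ and $U_L\ne\emptyset$, so $|S|=q_0\ge\dots\ge q_L\ge1$. The product of the $L$ ratios $q_{j+1}/q_j$ is at least $1/|S|\ge e^{-L}$. Hence the chosen index satisfies $q_{j+1}\ge q_j/e$.

Lemma 4.1, with $U=U_j$ and $W=U_{j+1}$, shows that the gain of the update satisfies
$$
\sum_s\Gamma(s)\ge\frac{\epsilon_t}{L}\,q_{j+1}\ge\frac{\epsilon}{eL}\,q_j .
$$
Its reach satisfies $\sum_sh(s)\le q_j$. Since $q_j\ge1$,
$$
\sum_s\big(\Gamma(s)-3N\alpha h(s)\big)\ge\Big(\frac{\epsilon}{eL}-3N\alpha\Big)q_j\ge\frac{\epsilon}{eL}-3N\alpha .
$$
Summing over the $T$ updates and using (8) gives $T\big(\epsilon/(eL)-3N\alpha\big)\le N|S|D$. This is the claimed bound. ∎

### 6.2 Improvement paths and weak acyclicity

Call a move *$c$-improving* if its support is nonempty and its gain is at least $c$ at every state of its support.

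**Theorem 6.2** (Finite improvement property). *If $c>3N\alpha$, then every path of $c$-improving moves has length at most $N|S|D/(c-3N\alpha)$.*

*Proof.* By Lemma 2.1(4), a $c$-improving move with support $U$ has $\Gamma=H_U^\pi\Gamma\ge ch$. Also $\sum_sh(s)\ge1$. Each move therefore contributes at least $c-3N\alpha$ to the left side of (8). ∎

**Remark 6.1.** Let $\gamma<1$. Without smoothing, the sequential maximum improvement algorithm of [9] updates one player at one state, choosing the largest advantage. By (7), this move is $c$-improving with $c$ equal to that advantage. So among the first $T$ iterates there is one whose advantages are all at most $N(3\alpha+|S|D/T)$.

A *strict best reply* is a move to a deterministic best response whose gain is positive at some state. A game is *weakly acyclic* [1] if from every deterministic policy some path of strict best replies reaches an exact deterministic stationary NE.

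**Corollary 6.1.** *Suppose that every nonzero value of $G_i(s,\pi)$, over all $i$, $s$ and $\pi\in\Pi^{\rm det}$, exceeds $3N\alpha$. Then the game is weakly acyclic.*

*Proof.* There are finitely many such values, so they are all at least some $c>3N\alpha$. If $\pi\in\Pi^{\rm det}$ is not a NE, choose $i$ such that $U=\{s:G_i(s,\pi)>0\}$ is nonempty, and move to $\mathrm{BR}_i(\pi,U)$.

For each state $s$, Lemma 4.1 with $\theta=0$, $\theta'=G_i(s,\pi)$ and $W=\{s\}$ gives $\Gamma(s)\ge G_i(s,\pi)$. So the move is a strict best reply. It is also $c$-improving, because its support lies in $U$. By Theorem 6.2, repeating this step must end at a NE. ∎

## 7 Conclusion

We have shown that every Markov $\alpha$-potential game has a potential whose error is proportional to the reach of a deviation, with a constant of optimal order $N\alpha$. It follows that deterministic stationary equilibria of accuracy $O(N\alpha(1+\log|S|))$ exist and can be approached efficiently, uniformly in the discount factor and also without discounting.

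Two questions remain open. Our lower bounds do not contain the factor $\log|S|$, and we do not know whether it can be removed uniformly in $\gamma$. Also, Algorithm 1 uses exact solutions of single-agent problems, and we have not analyzed a version that learns from sampled trajectories.

## A Proofs in Section 2

### A.1 Proof of Lemma 2.1

(1) Before time $\tau_U$, actions are taken only at states outside $U$. If $s\in U$, then $\tau_U=0$.

(2) We have $\tau_W\le\tau_U$, which gives the inequality. The strong Markov property at $\tau_W$ gives the identity.

(3) Couple the switching strategy with $\pi$ so that the two plays coincide before $\tau_U$. For $\gamma<1$, the rewards before $\tau_U$ cancel. On $\{\tau_U<\infty\}$, the continuation values differ by $\gamma^{\tau_U}\big(V_i(s^{\tau_U},\pi')-V_i(s^{\tau_U},\pi)\big)$.

For $\gamma=1$, the state-action process under a stationary policy is a finite Markov chain. Its running average payoff converges almost surely, and by bounded convergence the limit has mean $V_i$. The limit is unaffected by a finite initial segment. On $\{\tau_U=\infty\}$ the two coupled plays have the same limit. On $\{\tau_U<\infty\}$ their limits have conditional means $V_i(s^{\tau_U},\pi')$ and $V_i(s^{\tau_U},\pi)$. Taking expectations gives the formula.

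(4) If $\pi=\pi'$ outside $U$, the switching strategy in (3) is $\pi'$ itself. ∎

## B Proofs in Section 5

Each construction has a small parameter $\eta>0$. The $O(\cdot)$ terms refer to $\eta\to0$ with $N$ and $\gamma$ fixed, and they are uniform over policies.

### B.1 Proof of Proposition 5.1

*The game.* The states are $1,\dots,N$ and an absorbing state with zero payoffs. Let $A_k=\{\pm1\}^{[N]\setminus\{k\}}$. Put $w_{kj}=1$ if $k<j$ and $w_{kj}=-1$ if $k>j$.

At state $k$, only the action $(a_{kj})_{j\ne k}$ of player $k$ matters. She receives $0$, and each player $j\ne k$ receives $a_{kj}$. The next state is $j\neq k$ with probability $\eta(1+w_{kj}a_{kj})/(\gamma(N-1))$. With the remaining probability it is the absorbing state. These are valid probabilities when $\eta\le\gamma/2$.

*Utilities.* Let $x_{kj}$ be the mean of $a_{kj}$ at state $k$, and set $x_{kk}=0$. The Bellman equation is
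$$
V_i(k)=x_{ki}+\frac{\eta}{N-1}\sum_{j\ne k}(1+w_{kj}x_{kj})V_i(j).
$$
It gives $V_i(j)=x_{ji}+O(\eta)$. Substituting this back,
$$
V_i(k)=x_{ki}+\frac{\eta}{N-1}\sum_{j\ne k}(1+w_{kj}x_{kj})x_{ji}+O(\eta^2).
$$
If $i\ne k$, the explicit terms do not depend on the policy of player $i$. If $i=k$, the part that depends on her policy is $\eta B_k$, where
$$
B_k=\frac1{N-1}\sum_{j\ne k}w_{kj}x_{kj}x_{jk}\in[-1,1].
$$

*The bound on $\alpha$.* Let $\Phi(k,\pi)=\frac{N-1}{N}\eta B_k$, and let $\Phi=0$ at the absorbing state. A move of player $k$ changes $B_k$ by at most $2$. A move of any other player changes it by at most $2/(N-1)$. In both cases the error at state $k$ is at most $2\eta/N+O(\eta^2)$. Hence $\alpha\le2\eta/N+O(\eta^2)$.

*A profitable deviation.* Since $w$ is antisymmetric, $\sum_kB_k=0$. So at every deterministic policy some player $k$ has $B_k\le0$. By playing $a_{kj}=w_{kj}x_{jk}$ at state $k$, she makes $B_k=1$. Her gain at that state is at least $\eta-O(\eta^2)$, which exceeds $(N/2-\delta)\alpha$ for small $\eta$. ∎

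### B.2 Proof of Proposition 5.2

*The game.* Let $\mathcal T$ be the set of sequences of distinct players that begin with player $1$. The *owner* $o(t)$ of $t\in\mathcal T$ is its last entry. Put $w_i(t)=0$ if $i=o(t)$, put $w_i(t)=1$ if $i$ occurs earlier in $t$, and put $w_i(t)=-1$ if $i$ does not occur in $t$.

For $j\ne o(t)$, let $t_j$ be the prefix of $t$ ending in $j$ if $j$ occurs in $t$. Otherwise let $t_j$ be $t$ with $j$ appended. In both cases $o(t_j)=j$.

The states are the elements $t\in\mathcal T$ and an absorbing copy $\bar t$ of each. Player $i$ receives $-w_i(t)$ at $t$ and $w_i(t)$ at $\bar t$. At $t$, only the owner's action matters. If she *stays*, the next state is $t$. If she *leaves*, the next state is $\bar t$ with probability $1-\eta$, and each $t_j$ with probability $\eta/(N-1)$.

*Utilities.* Given a stationary policy, put $x_t=1$ if the owner leaves $t$ with positive probability, and $x_t=-1$ otherwise. If $x_t=-1$, then $V_i(t)=-w_i(t)$. If $x_t=1$, the state $t$ is left almost surely, so
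$$
V_i(t)=(1-\eta)w_i(t)+\frac\eta{N-1}\sum_{j\ne o(t)}V_i(t_j).
$$
In both cases $V_i(t)=w_i(t)x_t+O(\eta)$. Substituting this back,
$$
V_i(t)=w_i(t)x_t+\eta\,\frac{1+x_t}{2}\Big(\frac1{N-1}\sum_{j\ne o(t)}w_i(t_j)x_{t_j}-w_i(t)\Big)+O(\eta^2).
$$
If $i\ne o(t)$, the explicit terms do not depend on the policy of player $i$, because $w_i(t_i)=0$. If $i=o(t)$, the part that depends on her policy is $\frac\eta2x_tF_t$, where
$$
F_t=\frac1{N-1}\sum_{j\ne o(t)}w_{o(t)}(t_j)\,x_{t_j}\in[-1,1].
$$

*The bound on $\alpha$.* Let $\Phi(t,\pi)=\frac{N-1}{N}\cdot\frac\eta2x_tF_t$, and let $\Phi=0$ at the absorbing states. A move of the owner changes $x_tF_t$ by at most $2$. A move of any other player changes it by at most $2/(N-1)$. Hence $\alpha\le\eta/N+O(\eta^2)$.

*A profitable deviation.* Fix any stationary policy. Choose a longest $t\in\mathcal T$ such that $x$ is constant on all prefixes of $t$, including $t$ itself. The one-term sequence qualifies, so such a $t$ exists.

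If $t_j$ is a prefix of $t$, then $x_{t_j}=x_t$ and $w_{o(t)}(t_j)=-1$. If $t_j$ extends $t$, then $x_{t_j}=-x_t$ by maximality, and $w_{o(t)}(t_j)=1$. Therefore $F_t=-x_t$.

By reversing $x_t$, the owner gains $\eta-O(\eta^2)$ at $t$. This exceeds $(N-\delta)\alpha$ for small $\eta$. ∎

### B.3 Proof of Proposition 5.3

*The game.* The states are $1$ and $2$, and all actions lie in $\{\pm1\}$. Let $\bar a=\frac1{N-1}\sum_{j\ge2}a_j$.

- At state $1$, player $1$ receives $0$ and every other player receives $a_1$. The state changes with probability $\frac12+\eta a_1$.
- At state $2$, player $1$ receives $\bar a$ and every other player receives $0$. The state changes with probability $\frac12+\eta\bar a$.

*Utilities.* Let $x$ be the mean of $a_1$ at state $1$, and $y$ the mean of $\bar a$ at state $2$. Solving the Bellman equations gives
$$
V_1(1)=\frac{\gamma(\frac12+\eta x)\,y}{(1-\gamma)(1+\gamma\eta(x+y))},\qquad V_1(2)=\frac{(1-\frac\gamma2+\gamma\eta x)\,y}{(1-\gamma)(1+\gamma\eta(x+y))}.
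$$
The utility of a player $j\ge2$ is obtained by exchanging $x$ with $y$ and exchanging the two states. Put
$$
c_1=\frac{\gamma(2-\gamma)\eta}{2(1-\gamma)},\qquad c_2=\frac{\gamma^2\eta}{2(1-\gamma)},\qquad\text{so that }c_1-c_2=\gamma\eta .
$$
Expanding in $\eta$, there are functions $f_s$ and $g_s$ such that
$$
V_1(s)=c_sxy+f_s(y)+O(\eta^2),\qquad V_j(s)=c_{3-s}xy+g_s(x)+O(\eta^2)\quad(j\ge2).\tag{9}
$$

*The bound on $\alpha$.* Take $\Phi(s,\pi)=c_sxy$. Its error on moves of player $1$ is $O(\eta^2)$. A move of a player $j\ge2$ changes $y$ by at most $2/(N-1)$. Hence
$$
\alpha\le\frac{2\gamma\eta}{N-1}+O(\eta^2).\tag{10}
$$

*The bound on $\bar\alpha$.* We show that every $V_\phi$ has error $\beta\ge2c_1-O(\eta^2)$, uniformly in $\phi$. We may assume $\beta\le2c_1$. By (9), every gain is $O(\eta)$. Any two policies are joined by a sweep, so
$$
V_\phi(\pi)-V_\phi(\pi')=O(\eta)\qquad\text{for all }\pi,\pi'.\tag{11}
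$$

For $x,y\in\{\pm1\}$, let $\pi^{x,y}$ be the policy in which player $1$ plays $x$ at state $1$, all other players play $y$ at state $2$, and all remaining actions are $+1$. Let $P^{x,y}$ be its transition matrix, and put $d_y=V_\phi(\pi^{1,y})-V_\phi(\pi^{-1,y})$. Subtracting Bellman equations gives
$$
d_y=\kappa\mathbf 1_1+\gamma P^{1,y}d_y+\gamma E\,V_\phi(\pi^{-1,y}).
$$
Here $\kappa$ is the difference of the two stage rewards at state $1$, and $E=P^{1,y}-P^{-1,y}=O(\eta)$. Neither $\kappa$ nor $E$ depends on $y$. Subtract the equations for $y=1$ and $y=-1$, and use (11):
$$
(I-\gamma P^{1,1})(d_1-d_{-1})=\gamma(P^{1,1}-P^{1,-1})d_{-1}+\gamma E\big(V_\phi(\pi^{-1,1})-V_\phi(\pi^{-1,-1})\big)=O(\eta^2).
$$
Thus $d_1-d_{-1}=O(\eta^2)$.

On the other hand, (9) shows that the move $\pi^{-1,y}\to\pi^{1,y}$ has gain $2c_1y+O(\eta^2)$ at state $1$. This gain is within $\beta$ of $d_y(1)$ for both values of $y$. Therefore $2\beta\ge4c_1-O(\eta^2)$, and so
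$$
\bar\alpha\ge\frac{\gamma(2-\gamma)\eta}{1-\gamma}-O(\eta^2).
$$
By (10), we have $\frac{N-1}{2(1-\gamma)}\alpha\le\frac{\gamma\eta}{1-\gamma}+O(\eta^2)$. Since $2-\gamma>1$, the proposition follows for small $\eta$. ∎

## References

[1] G. Arslan and S. Yüksel. Decentralized Q-learning for stochastic teams and games. *IEEE Transactions on Automatic Control*, 62, 2017.

[2] Y. Azrieli and E. Shmaya. Lipschitz games. *Mathematics of Operations Research*, 38, 2013.

[3] D. Blackwell and T. S. Ferguson. The big match. *Annals of Mathematical Statistics*, 39, 1968.

[4] O. Candogan, A. Ozdaglar, and P. A. Parrilo. Near-potential games: Geometry and dynamics. *ACM Transactions on Economics and Computation*, 1, 2013.

[5] M. Cheng, R. Zhou, P. R. Kumar, and C. Tian. Provable policy gradient methods for average-reward Markov potential games. In *AISTATS*, 2024.

[6] C. Daskalakis, N. Golowich, and K. Zhang. The complexity of Markov equilibrium in stochastic games. In *COLT*, 2023. arXiv:2204.03991.

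[7] S. R. Etesami. High-probability Nash regret for decentralized learning in Markov α-potential games: Episodic and fully online asynchronous algorithms with applications to Markov congestion games. arXiv:2609.14959.

[8] S. R. Etesami. Fully online decentralized learning in Markov α-potential games with high-probability Nash regret and last-iterate guarantees. arXiv:2612.40623.

[9] X. Guo, X. Li, C. Maheshwari, S. Sastry, and M. Wu. Markov α-potential games. arXiv:2305.12553.

[10] X. Guo, X. Li, and Y. Zhang. An α-potential game framework for N-player dynamic games. arXiv:2403.16962.

[11] F. John and L. Nirenberg. On functions of bounded mean oscillation. *Communications on Pure and Applied Mathematics*, 14, 1961.

[12] T. Leighton and S. Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *Journal of the ACM*, 46, 1999.

[13] S. Leonardos, W. Overman, I. Panageas, and G. Piliouras. Global convergence of multi-agent policy gradient in Markov potential games. In *ICLR*, 2022. arXiv:2106.01969.

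[14] C. Maheshwari, M. Wu, and S. Sastry. Convergence of decentralized actor-critic algorithm in general-sum Markov games. arXiv:2409.04613.

[15] D. Monderer and L. S. Shapley. Potential games. *Games and Economic Behavior*, 14, 1996.

[16] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 1994.

[17] R. T. Rockafellar. Characterization of the subdifferentials of convex functions. *Pacific Journal of Mathematics*, 17, 1966.

[18] C. Thomassen. Even cycles in directed graphs. *European Journal of Combinatorics*, 6, 1985.
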